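# Sharp Limits on the Tightness of Periodic Lower Bounds in Bayesian Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the lower bounds of Routtenberg and Tabrikian, which are built from periodic weight functions, can be improved in the worst case. Consider a scalar parameter in an interval of length $L$, with absolutely continuous posterior densities and Bayesian Fisher information $J$, where $L^2J\le\Lambda$. The worst-case ratio of the minimum mean-square-error (MMSE) to their tightest bound is shown to have exact order $\Lambda^{2/3}$. No universally valid bound computed from their outage curve lowers this order. Allowing the period to depend on the observation lowers it to $\Lambda^{1/2}$. This is optimal among all bounds computed from Ziv-Zakai tests between shifted hypotheses, for any number of hypotheses and any shifts.

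Equality with the MMSE is also studied, for models with posterior densities and finite MMSE. Valley-filling and finitely many additional hypotheses never make an inexact Ziv-Zakai bound exact. Infinitely many hypotheses cannot do so for a scalar parameter, but they do for the uniform posterior on an explicit octagon. This answers a question of Jeong, Dytso and Cardone.

## I. Introduction

Lower bounds on the mean-square-error (MSE) serve as substitutes for the MMSE when it cannot be computed. Two families are widely used. The first rests on the covariance inequality and contains the Bayesian Cramér-Rao bound (BCRB) [1] and the Weiss-Weinstein bounds [2]. The second rests on tests between shifted values of the parameter. It contains the Ziv-Zakai lower bound (ZZLB) [3], its valley-filled form [4], and its $M$-hypothesis and vector extensions [5], [6].

Routtenberg and Tabrikian [7] bounded the outage error probability by applying Hölder's inequality with a periodic weight function. Their best bound corresponds to infinitely many equally spaced hypotheses. They showed that it is exact for unimodal posteriors. The resulting MSE bound dominates the ZZLB, and it equals the MMSE for symmetric unimodal posteriors.

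Later work on tightness has concentrated on noise asymptotics and on conditions for equality [8]–[10]. Jeong, Dytso and Cardone showed that, without valley-filling, the ZZLB vanishes for discrete priors, and that for a continuous scalar parameter it is exact only for symmetric unimodal posteriors. They left the valley-filled case open [9]. Referring to [7], they also asked for a model in which the bound with infinitely many hypotheses is exact while those with finitely many are not [10]. These results do not say how far below the MMSE the bounds can fall in a regular model.

In this paper, that gap is determined up to constant factors, and the two questions on equality are answered for models with posterior densities. The worst-case ratios of the MMSE to the bounds, over regular scalar models with $L^2J\le\Lambda$, are as follows.

| Bound | Order of the worst-case ratio |
|---|---|
| ZZLB, and the tightest bound of [7] | $\Lambda^{2/3}$ |
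| Best bound computed from the outage curve of [7] | $\Lambda^{2/3}$ |
| Bound with observation-dependent period (Section III) | $\Lambda^{1/2}$ |
| Best bound computed from arbitrary shift tests and $J$ | $\Lambda^{1/2}$ |

The device of optimizing a bound separately for each observation is due, in the Weiss-Weinstein family, to Bacharach *et al.* [11]. The double-integral form of the ZZLB, and the link between shift tests and the total variation of the posterior, appear in the work of Clarkson [12]. The limits proved here do not cover the Weiss-Weinstein bounds, or Tsang's extension [13], which replaces shifts by general maps.

Section II fixes the notation, and Section III enlarges the class of [7]. The main theorems are stated in Section IV. Section V contains the constructions, and Section VI concludes.

## II. Problem statement

A *model* is a joint distribution of a parameter $\theta$ and an observation $\mathbf x$ for which the posterior density $f=f_{\theta|\mathbf x}(\cdot|\mathbf x)$ exists and the MMSE, denoted by $m$, is finite. The parameter is scalar unless stated otherwise. Expectations of functions of $f$ are taken over $\mathbf x$.

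For an integrable $f\ge0$ and $h>0$, let

$$A_f(h)=\int\min\{f(\varphi),f(\varphi+h)\}\,d\varphi,\qquad B_f(h)=\int f-\int_0^h\sup_{l\in\mathbb Z}f(\varphi+lh)\,d\varphi. \tag{1}$$

The tightest outage bound of [7] is the curve $\bar B={\rm E}[B_f]$. Write

$$VF(h)=\sup_{\tau\ge h}F(\tau),\qquad \mathcal I[F]=\frac12\int_0^\infty F(h)\,h\,dh .$$

The ZZLB without valley-filling and the tightest bound of [7] with valley-filling are, respectively,

$$Z=\mathcal I\big[{\rm E}[A_f]\big],\qquad C=\mathcal I[V\bar B]. \tag{2}$$

General shift tests are described by

$$\Psi_f(u_0,\dots,u_{M-1})=\int\max_k f(\varphi+u_k)\,d\varphi. \tag{3}$$

Indeed, consider the hypotheses $\theta=\varphi+u_k$, with probabilities proportional to the prior density $f_\theta(\varphi+u_k)$. Their minimum error probability, integrated over $\varphi$ with weight $\sum_kf_\theta(\varphi+u_k)$, is $M-{\rm E}[\Psi_f]$.

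These quantities are related by counting. For $\varphi\in[0,h)$ and $t>0$, let $S=\{l:f(\varphi+lh)>t\}$. For a density $f$, the integrals over $(\varphi,t)$ of

$$|S|,\qquad (|S|-1)^+,\qquad |S\cap(S-l)|,\qquad |S-\{0,\dots,M-1\}|$$

are $1$, $B_f(h)$, $A_f(lh)$ and $\Psi_f(0,h,\dots,(M-1)h)$. If $S$ is finite and nonempty, the last count lies between $|S|+M-1$ and $M|S|$ and is asymptotic to $M$. Therefore

$$A_f(h)\le B_f(h)\le\sum_{l\ge1}A_f(lh), \tag{4}$$

$$\frac{M-\Psi_f(0,h,\dots,(M-1)h)}{M-1}\le B_f(h),\quad\text{with convergence to }B_f(h)\text{ as }M\to\infty. \tag{5}$$

The function $B_f$ is continuous on $(0,\infty)$. This is clear for continuous $f$ with compact support, and the general case follows from $|B_f-B_g|\le2\|f-g\|_1$.

A model is called *regular* if $\theta$ lies in an interval of length $L$, almost every posterior density is absolutely continuous on $\mathbb R$, and

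$$J={\rm E}\left[\int (f')^2/f\right]<\infty .$$

The product $L^2J$ is the ratio of the squared parameter range to the BCRB. A *valid bound* $\mathcal B$ assigns to every model a number in $[0,m]$. Its worst-case gap is

$$\Gamma_{\mathcal B}(\Lambda)=\sup\{m/\mathcal B:\ \text{regular models with }L^2J\le\Lambda\}.$$

## III. A class of bounds with observation-dependent period

### A. Derivation of the class

Let $g(\mathbf x,\cdot)>0$ have period $\tau=\tau(\mathbf x)\ge h$, and let $p,q>1$ satisfy $1/p+1/q=1$. The integral of $g$ over a window of length $h$ is at most its integral over a period. Hölder's inequality thus gives, for every estimator,

$$\Pr\left(|\hat\theta-\theta|>\tfrac h2\right)\ge1-{\rm E}^{1/p}\left[\int_0^{\tau}g\right]{\rm E}^{1/q}\left[\int f^qg^{1-q}\right]. \tag{6}$$

The class of [7] is the case $\tau=h$. Valley-filling corresponds to a constant $\tau\ge h$.

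### B. A bound that dominates the class

Fold the last integral in (6) onto one period and apply Hölder's inequality again. The product in (6) is then seen to be at least

$${\rm E}\left[\int_0^\tau\Big(\sum_lf^q(\varphi+l\tau)\Big)^{1/q}d\varphi\right]\ge1-{\rm E}[B_f(\tau)].$$

Hence no member of the class exceeds

$$\tilde B(h)={\rm E}[VB_f(h)]. \tag{7}$$

The function $\tilde B$ is itself an outage bound. For $\tau\ge h$, the $\tau$-periodic function $\sup_lf(\cdot+l\tau)$ majorizes $f$, so every window of length $h$ has posterior mass at most $1-B_f(\tau)$. Setting $\tilde C=\mathcal I[\tilde B]$, one obtains

$$Z\le C\le\tilde C\le m. \tag{8}$$

The cost of using $\tilde C$ is a one-dimensional maximization for each observation.

## IV. Properties of the bounds

### A. Guaranteed accuracy

**Theorem 1.** In every regular model,

$$m\le(L^2J)^{2/3}\,Z\qquad\text{and}\qquad m\le43\,(L^2J)^{1/2}\,\tilde C. \tag{9}$$

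Moreover, the posterior median $\hat\theta$ satisfies

$$\Pr\big(|\hat\theta-\theta|>h\big)\le16\,(JZ)^{1/4}\,\tilde B(h)^{1/2},\qquad h>0. \tag{10}$$

*Proof:* Appendix A.

The proof uses $J$ only as an upper bound on ${\rm E}[T^2]$, where $T$ is the total variation of the posterior density. With ${\rm E}[T^2]$ in place of $J$, it also covers posteriors with jumps, such as those arising from uniform priors.

### B. Limits of improvement

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for all $\Lambda\ge5\cdot10^5$ and every valid bound $\mathcal B$.

(a) If $\mathcal B$ depends on the model only through the curve $\bar B$, then $\Gamma_{\mathcal B}(\Lambda)\ge c\Lambda^{2/3}$.

(b) If $\mathcal B$ depends on a regular model only through $L$, $J$ and the distribution of the random function $\Psi_f$, defined on all finite sets of shifts, then $\Gamma_{\mathcal B}(\Lambda)\ge c\Lambda^{1/2}$.

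*Proof:* Put $N=(\Lambda/12\pi^2)^{1/2}\ge64$. Example 2 gives a regular model with $L^2J\le\Lambda$ and $m\ge N^{-2/3}/256$. It also gives a second model with the same curve $\bar B$ and MMSE at most $4N^{-2}$. A bound as in (a) has the same value on both, so that value is at most $4N^{-2}$.

Part (b) follows in the same way from Example 3, where one MMSE is at least $1/(32N)$ and the other is at most $11N^{-2}$. ∎

No monotonicity or other structure is required of $\mathcal B$. Part (b) allows any number of hypotheses, unequal spacings, and shifts chosen after seeing the observation. By (5), it applies to $\tilde C$. Together with (8) and (9), Theorem 2 yields

$$\Gamma_Z(\Lambda)\asymp\Gamma_C(\Lambda)\asymp\Lambda^{2/3},\qquad\Gamma_{\tilde C}(\Lambda)\asymp\Lambda^{1/2},\qquad\Lambda\to\infty,$$

where $\asymp$ denotes equality up to absolute constant factors.

### C. Equality with the MMSE

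In this subsection $\theta\in\mathbb R^d$, $m$ is the sum of the coordinate MMSEs, and regularity is not assumed. For coordinate $i$ and $2\le M<\infty$, let

$$B_{M,i}(h)=\sup\frac{M-{\rm E}[\Psi_f(u_0,\dots,u_{M-1})]}{M-1},$$

where the supremum is over vectors $u_k$ with $i$th coordinate $kh$. Periodizing along a vector $u$ with $i$th coordinate $h$ gives

$$B_{\infty,i}(h)=\sup_u\left(1-{\rm E}\left[\int_{0\le\varphi_i<h}\sup_{l\in\mathbb Z}f(\varphi+lu)\,d\varphi\right]\right).$$

Set $C_M=\sum_i\mathcal I[VB_{M,i}]$ and $Z=\sum_i\mathcal I[B_{2,i}]$. For finite $M$, $C_M$ is the valley-filled bound of [10, Theorem 1]. For $d=1$, $C_\infty=C$, and $C_M\le C_\infty$ by (5).

**Theorem 3.** Consider models with posterior densities and finite MMSE.

(a) For every $d$ and every finite $M$, $C_M=m$ if and only if $Z=m$.

(b) For $d=1$ and $2\le M\le\infty$, $C_M=m$ if and only if almost every posterior has a symmetric unimodal density.

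(c) For $d=2$ there is a model in which $C_\infty=m$ and, for every finite $M$,

$$\left(1-\frac1{4(M-1)}\right)m\le C_M<m .$$

*Proof:* Parts (a) and (b) are proved in Appendix C. The model in (c) is Example 4, which is verified in Appendix D.

## V. Examples

### A. Example 1: a sign ambiguity in Gaussian noise

Let $\theta$ be uniform on $[-1,1]$ and $x=|\theta|+\sigma n$, with $n$ standard normal and independent of $\theta$. Every posterior is even, so $m=1/3$. With $Q$ the Gaussian tail function, for $h\le2$,

$${\rm E}[A_f(h)]=\int_{-1}^{1-h}Q\left(\frac{\big||\varphi+h|-|\varphi|\big|}{2\sigma}\right)d\varphi\le2Q\left(\frac h{2\sigma}\right)+\sigma .$$

The majorant is decreasing, and its integral over $[0,2]$ is at most $4\sigma$. Thus (4) gives $\bar B(h)\le4\sigma/h$. Since $\bar B$ vanishes beyond $2$, it follows that $C\le4\sigma$.

For $0<x<1$, the shift $2x$ aligns the two posterior peaks, so

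$$A_f(2x)\ge\tfrac12-Q\big(\min\{x,1-x\}/\sigma\big).$$

As $\mathcal I[VB_f]\ge x^2A_f(2x)$, Fatou's lemma gives $\liminf_{\sigma\to0}\tilde C\ge1/6$. Hence $C$ tends to zero, while $\tilde C$ retains at least half of the MMSE in the limit.

### B. Example 2: two models with the same outage curve

Examples 2 and 3 are specified by their posteriors and the distribution of $\mathbf x$. In both, $L=1$ and $N\ge64$. Let

$$\psi_w(\varphi)=\frac2w\sin^2\frac{\pi\varphi}w\ \text{ on }[0,w],\qquad\psi_w=0\ \text{ elsewhere}.$$

This symmetric unimodal density has Fisher information $4\pi^2/w^2$ and variance at most $w^2/4$.

Put $\delta=N^{-2/3}$, $w=N^{-4/3}$, and $\rho(D)=8(\frac12-D)^+$ for $D\ge0$. Define

$$g_D=\max\{\psi_w,\psi_w(\cdot-D)\},\qquad c_D=\int g_D\in[1,2],\qquad\bar c=\int c_D\,\rho(D)\,dD\in[1,2].$$

With probability $1-\delta$, the posterior is $\psi_{1/N}$. Otherwise the observation reveals a number $D$ with density $c_D\rho(D)/\bar c$, and the posterior is $g_D/c_D$. The model is regular, and

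$$J\le4\pi^2N^2+8\pi^2\delta/w^2=12\pi^2N^2 .$$

With probability at least $\delta/4$, a value $D\ge1/4$ is revealed. The posterior then consists of two disjoint equal peaks at distance $D$. Its variance is at least $1/64$, and $B_f(D)=1/2$. Therefore

$$m\ge N^{-2/3}/256,\qquad\tilde C\ge N^{-2/3}/512 .$$

Appendix B shows that $\bar B$ is convex and that $\mathcal I[\bar B]\le4N^{-2}$. Also $\bar B(0+)=1$ and $\bar B=0$ on $[1,\infty)$. It follows that

$$f^\circ(\varphi)=-\bar B'(2|\varphi|)$$

is a symmetric unimodal density. Take it as the posterior for every observation in a second model. Then

$$B_{f^\circ}(h)=\int_{|\varphi|>h/2}f^\circ=\bar B(h),$$

and the MMSE of the second model is $\mathcal I[\bar B]\le4N^{-2}$.

In the first model, $\tilde C/C\ge N^{4/3}/2048$. The gain from an observation-dependent period thus reaches the largest order that Theorem 1 permits.

### C. Example 3: two models with the same shift tests

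Let $P_r$ be supported on $[0,3r]$ and symmetric about $3r/2$. Let it equal $\sin^2(\pi\varphi/2r)$ on $[0,r]$ and $1$ on $[r,2r]$. Then $\int P_r=2r$ and $\int(P_r')^2/P_r=\pi^2/r$.

Put $w=N^{-3/2}$, $b=N^{-1/2}$ and $H=1/(4(w+b))$. The function

$$g(\varphi)=H\big(P_w(\varphi)+P_b(1-\varphi)\big)$$

has mass $1/2$. It has a narrow plateau and a broad plateau of the same height $H$. Place a peak of mass $1/2$ on one or the other:

$$f_1=g+\tfrac12\psi_w(\cdot-w),\qquad f_2=g+\tfrac12\psi_w(\cdot-1+2b).$$

For $t<H$, the sets $\{f_1>t\}$ and $\{f_2>t\}$ coincide. For $t\ge H$, they are translates of each other. Since

$$\Psi_f(u_0,\dots,u_{M-1})=\int_0^\infty\Big|\bigcup_k\big(\{f>t\}-u_k\big)\Big|\,dt,$$

the functions $\Psi_{f_1}$ and $\Psi_{f_2}$ are identical.

The Fisher informations are also equal, because the peak sits on the constant $H$ in both cases. By subadditivity of $\int(f')^2/f$, their common value is at most

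$$\frac{\pi^2}{4wb}+\frac{2\pi^2}{w^2}\le\frac{4\pi^2}{w^2}.$$

The two parts of the support are more than $1/2$ apart. Under $f_1$ their masses are at least $1/2$ and $1/4$, so $f_1$ has variance at least $1/32$. Taking the second moment about the point $1$ shows that $f_2$ has variance at most $9b^2+2Hw\le10/N$.

In model $j\in\{1,2\}$, let the posterior be $f_j$ with probability $1/N$ and $\psi_{1/N}$ otherwise. Both models are regular. They have the same $J\le8\pi^2N^2$ and, for each observation, the same $\Psi_f$. Their MMSEs satisfy

$$m_1\ge\frac1{32N},\qquad m_2\le\frac{11}{N^2}.$$

### D. Example 4: an octagon that needs infinitely many hypotheses

Let $U$ be the piecewise linear function on $[-3,3]$ through the points

$$(-3,2),\qquad(0,5),\qquad(2,5),\qquad(3,6).$$

These points and their negatives are the vertices of the nonconvex octagon

$$K=\{(s,y):|s|\le3,\ -U(-s)\le y\le U(s)\}.$$

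Let $\theta=\mathbf x+\mathbf e$, where $\mathbf e$ is uniform on $K$ and independent of $\mathbf x\in\mathbb R^2$. The distribution of $\mathbf x$ is arbitrary. This model has the properties stated in Theorem 3(c).

## VI. Conclusion

For regular scalar models, the worst-case gap of the tightest bound of [7] has order $\Lambda^{2/3}$, and this order is inherent in its outage curve. An observation-dependent period reduces the order to $\Lambda^{1/2}$, which is the limit for shift tests. The extremal models were constructed through their posteriors, so smaller gaps are possible within a fixed noise family. For models with posterior densities, the passage to infinitely many hypotheses creates new cases of equality with the MMSE in dimension two, but none in dimension one.

## Appendix A. Proof of Theorem 1

Fix a posterior $f$ with total variation $T$ and variance $\sigma_f^2$, and put $Z_f=\mathcal I[A_f]$. Then $f\le T/2$, and ${\rm E}[T^2]\le J$ by the Cauchy-Schwarz inequality.

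If $0\le g\le\min\{f,t\}$, then

$$Z_f=\frac14\iint|y-z|\min\{f(y),f(z)\}\,dy\,dz\ge\frac1{4t}\iint|y-z|\,g(y)g(z)\,dy\,dz. \tag{11}$$

Let $\mu=\int g$ and $\Phi(y)=\int_{-\infty}^yg$. The last double integral equals

$$2\int\Phi(\mu-\Phi)\ge\frac2t\int\Phi(\mu-\Phi)g=\frac{\mu^3}{3t}.$$

Consequently,

$$\Big(\int\min\{f,t\}\Big)^3\le12\,t^2Z_f. \tag{12}$$

Taking $t=T/2$, and then applying Jensen's inequality, gives

$$3T^2Z_f\ge1,\qquad3JZ\ge1. \tag{13}$$

*The first inequality in (9).* Use (11) with $g=f$ and $t=T/2$. Since $(y-z)^2\le L|y-z|$ on the support, $\sigma_f^2\le LTZ_f$. Also $\sigma_f^2\le L^2/4$. Hölder's inequality gives

$$m\le(L^2/4)^{1/3}\,{\rm E}\big[(LTZ_f)^{2/3}\big]\le(L^4J/4)^{1/3}Z^{2/3}.$$

Multiplying the right side by $(3JZ)^{1/3}\ge1$ proves the claim.

*Finding an interval on which $f$ is large.* Let $R$ be a closed half-line and $t,w>0$. Then

$$\int_R(f-t)^+>wT\quad\Longrightarrow\quad f>t\text{ on some interval of length }w\text{ in }R. \tag{14}$$

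To see this, tile $R$ by intervals of length $w$. If each contains a point where $f\le t$, then on each of them $(f-t)^+$ is at most the variation of $f$ there. Summing gives $\int_R(f-t)^+\le wT$.

*A tail inequality.* Let $\nu$ be a median of $f$, and put

$$R=[\nu+h,\infty),\qquad\varepsilon=\int_Rf\le\tfrac12,\qquad\alpha=VA_f(h).$$

We claim that

$$\varepsilon^4\le4096\,T^2Z_f\,\alpha^2. \tag{15}$$

Assume $\varepsilon>0$, and set $t_1=(768Z_f)^{-1/2}$ and $w=1/(5T)$. By (12), $\int\min\{f,t_1\}\le1/4$, so

$$\int_{-\infty}^\nu(f-t_1)^+\ge\tfrac14>wT .$$

By (14), $f>t_1$ on an interval of length $w$ to the left of $\nu$. Every interval $I\subset R$ of length $w$ is a translate of that interval by at least $h$. Hence

$$\int_I\min\{f,t_1\}\le\alpha. \tag{16}$$

In particular, $\alpha>0$. Put $w'=2\varepsilon w\le w$ and $t_2=\alpha/w'$.

If $t_2\ge t_1$, then $\varepsilon^2\le4800\,T^2Z_f\alpha^2$, and (15) follows from $\varepsilon^2\le1/4$.

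Suppose that $t_2<t_1$. By (16), $f$ cannot exceed $t_2$ throughout an interval of length $w'$ in $R$. By (14), $\int_R(f-t_2)^+\le w'T=2\varepsilon/5$. Thus the function

$$g=\min\{f,t_2\}\,\mathbf 1_R$$

has mass $\mu\ge3\varepsilon/5$. By (16), its mass on any interval of length $w$ is at most $\alpha$.

If $\alpha>\mu/2$, then $\varepsilon^4\le\varepsilon^2/4\le3\alpha^2$, and (15) follows from (13). If $\alpha\le\mu/2$, then for every $y$,

$$\int|y-z|\,g(z)\,dz\ge\int_0^\infty\Big(\mu-\alpha-\frac{2\alpha r}w\Big)^+dr\ge\frac{\mu^2w}{16\alpha}.$$

Now (11) gives

$$Z_f\ge\frac{\mu^3w}{64\,t_2\,\alpha}\ge\frac{27\,\varepsilon^4}{10^5\,T^2\alpha^2},$$

which proves (15) in the remaining case.

*Completion of the proof.* Applying (15) to both tails bounds the posterior mass of $\{|\theta-\nu|>h\}$ by $16\,T^{1/2}Z_f^{1/4}\alpha^{1/2}$. By (4), $\alpha\le VB_f(h)$. Hölder's inequality with exponents $4,4,2$ now yields (10).

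Integrating (10) and using the Cauchy-Schwarz inequality,

$$m\le32(JZ)^{1/4}\int_0^Lh\,\tilde B(h)^{1/2}dh\le32L(JZ)^{1/4}\tilde C^{1/2}\le32LJ^{1/4}\tilde C^{3/4}.$$

Multiply the right side by $(3J\tilde C)^{1/4}\ge1$. Since $32\cdot3^{1/4}<43$, the second inequality in (9) follows. ∎

## Appendix B. The outage curve in Example 2

For a set $S\subset\mathbb R$, write $B_S=B_{\mathbf 1_S}$, so that $B_S(h)=|S|-|S\bmod h|$. For any integrable $g\ge0$,

$$B_g=\int_0^\infty B_{\{g>t\}}\,dt .$$

The set $\{\psi_w>t\}$ is an interval of length $s(t)\le w$, and $\int s(t)\,dt=1$. Up to translation and endpoints, $\{g_D>t\}$ is $S_D=[0,s]\cup[D,D+s]$ with $s=s(t)$. Therefore

$$\bar B=(1-\delta)B_{\psi_{1/N}}+\frac\delta{\bar c}\int_0^{2/w}\beta_{s(t)}\,dt,\qquad\beta_s=\int_0^\infty B_{S_D}\,\rho(D)\,dD. \tag{17}$$

For $h\le s$, $B_{S_D}(h)=|S_D|-h$. For $h\ge s$, almost every coset of $h\mathbb Z$ meets each of the two intervals at most once. Thus

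$$B_{S_D}(h)=\sum_{l\ge1}(s-|D-lh|)^+,$$

whether or not the intervals overlap. Consequently,

$$\beta_s(h)=\sum_{l\ge1}\int_{-s}^s(s-|r|)\,\rho(lh+r)\,dr,\qquad h\ge s. \tag{18}$$

Since $\rho$ is convex on $[0,\infty)$, $\beta_s$ is convex on $[s,\infty)$. It has slope $-1$ on $(0,s]$. Its right derivative at $s$ is at least $-1$, because $B_{S_D}(h)\ge|S_D|-h$ for all $h$. Hence $\beta_s$ is convex on $(0,\infty)$.

The function $B_{\psi_{1/N}}$ is the two-sided tail of a symmetric unimodal density, so it is convex too. By (17), $\bar B$ is convex.

The sum in (18) has at most $1/h$ nonzero terms, each at most $4s^2$, and it vanishes for $h\ge1$. Also $\beta_s\le2s$. Hence

$$\mathcal I[\beta_s]\le s^3/2+2s^2\le3ws .$$

Substituting in (17) gives $\mathcal I[\bar B]\le\frac14N^{-2}+3\delta w\le4N^{-2}$. ∎

## Appendix C. Proof of Theorem 3(a) and (b)

Translating each posterior changes none of the bounds, so assume that every posterior has mean zero. Fix a coordinate, say the first, and omit its index. Write $\varphi=(s,y)$ with $y\in\mathbb R^{d-1}$, and put

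$$G(h)=\Pr(|\theta_1|>h/2).$$

The function $G$ is continuous, and the MMSE of this coordinate is $\mathcal I[G]$.

*Step 1: the deficit.* For finite $M$, let $\kappa(s)$ minimize $|s+kh|$ over $0\le k<M$. Splitting the integral according to $\kappa$ gives

$${\rm E}\left[\int f(\varphi+u_{\kappa(s)})\,d\varphi\right]=(2-G)+(M-2)(1-G)=M-(M-1)G .$$

Hence

$$(M-1)\big(G(h)-B_M(h)\big)=\inf_{u_0,\dots,u_{M-1}}{\rm E}\left[\int\Big(\max_kf(\varphi+u_k)-f(\varphi+u_{\kappa(s)})\Big)d\varphi\right]. \tag{19}$$

By periodicity, the corresponding identity for $M=\infty$ is

$$G(h)-B_\infty(h)=\inf_u{\rm E}\left[\int_{|s|<h/2}\Big(\sup_lf(\varphi+lu)-f(\varphi)\Big)d\varphi\right]. \tag{20}$$

Thus $0\le B_M\le VB_M\le G$.

Regard the slice $F_s=f(s,\cdot)$ as an element of $L^1(dy\otimes dP_{\mathbf x})$. Its norm $\bar f(s)$ is the density of $\theta_1$. For $v\in\mathbb R^{d-1}$, let $\Delta_s(v)=F_{s+h}(\cdot+v)-F_s$, and define

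$$R_+(v)=\int_{-h/2}^\infty\|\Delta_s(v)^+\|\,ds+\int_{-3h/2}^{-h/2}\|\Delta_s(v)^-\|\,ds,$$

$$R_-(v)=\int_{-h/2}^{h/2}\|\Delta_s(v)^+\|\,ds+\int_{-\infty}^{-h/2}\|\Delta_s(v)^-\|\,ds .$$

Keeping only the first two hypotheses shows that the expectation in (19) is at least $R_+(v)$, where $u_1-u_0=(h,v)$. The last two give the same estimate with $R_-$. For finite $M$, therefore,

$$B_M(h)=G(h)\quad\Longrightarrow\quad\inf R_+=\inf R_-=0. \tag{21}$$

Since $\|\Delta_s(v)^\pm\|\ge(\bar f(s+h)-\bar f(s))^\pm$, equality at $h$ implies

$$\bar f(s\pm h)\le\bar f(s)\qquad\text{for almost all }|s|<h/2. \tag{22}$$

When $d=1$ there is no variable $v$, and (22) holds for almost every individual posterior as well as for $\bar f$. By (20), this remains true for $d=1$ and $M=\infty$.

*Step 2: valley-filling can be removed.* Suppose that $C_M=m$, where either $M<\infty$ or $d=1$. Then $VB_M=G$ almost everywhere, and hence everywhere, since $VB_M$ is monotone and $G$ is continuous.

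The function $B_M$ is continuous. For finite $M$ this follows from continuity of translation in $L^1$, uniformly in the transverse shifts. For $M=\infty$ and $d=1$ it follows from the continuity of $B_f$.

Call $h$ *active* if $G(h')<G(h)$ for all $h'>h$. At an active point, the supremum defining $VB_M(h)=G(h)$ can be approached only as $\tau\to h$. Thus $B_M(h)=G(h)$.

Suppose that $G(h_0)>0$ and $h_0$ is not active. Let $[h_0,h]$ be the longest interval starting at $h_0$ on which $G$ is constant. Then $h$ is active, and $\bar f=0$ almost everywhere on $h_0/2<|s|<h/2$. By (22), $\bar f=0$ almost everywhere on $h/2<|s|<h-h_0/2$. This contradicts the activity of $h$. It follows that $B_M=G$ everywhere.

*Step 3: symmetry and unimodality.* Suppose that an integrable function $g$ satisfies (22) for almost all $h$. Taking $s=\mp a$ and $h=a+b$ gives

$$g(b)\le g(-a),\qquad g(-b)\le g(a)\qquad\text{for almost all }0<a<b .$$

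Average over $a\in(b-\eta,b)$ and let $\eta\to0$. This gives $g(b)=g(-b)$ almost everywhere. Then $g(b)\le g(a)$ for almost all $0<a<b$, so $g$ has a symmetric unimodal version.

This argument applies to $\bar f$. When $d=1$, it applies to almost every posterior by Fubini's theorem. Conversely, for symmetric unimodal scalar posteriors the integrands in (19) and (20) vanish. This proves (b), and also (a) for $d=1$.

*Step 4: reduction to two hypotheses.* Let $d\ge2$, $M<\infty$ and $C_M=m$. Fix $h$ with $G(h)>0$.

The functions $R_\pm$ are continuous. As $|v|\to\infty$, $\|\Delta_s(v)^+\|\to\bar f(s+h)$ and $\|\Delta_s(v)^-\|\to\bar f(s)$. Each of $R_\pm$ therefore has a limit of at least $G(h)-G(3h)$, which is positive because $h$ is active. By (21), there are $v_+$ and $v_-$ with

$$R_+(v_+)=R_-(v_-)=0 .$$

By the Lebesgue differentiation theorem for Bochner integrals [14, Ch. II], almost every $s$ satisfies

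$$\frac1\eta\int_{|r-s|<\eta}\|F_r-F_s\|\,dr\to0\qquad(\eta\to0).$$

For almost every $h$, both $h/2$ and $-h/2$ are such points. For $v=v_\pm$, the function $\Delta_s(v)$ is nonnegative just to the left of $-h/2$ and nonpositive just to the right. Hence

$$F_{h/2}(\cdot+v_+)=F_{-h/2}=F_{h/2}(\cdot+v_-).$$

By Step 3 and $G(h)>0$, the slice $F_{h/2}$ is nonzero. A nonzero integrable function has no nonzero period, so $v_+=v_-=v$.

Thus $\Delta_s(v)\le0$ for almost all $s>-h/2$, and $\Delta_s(v)\ge0$ for almost all $s<-h/2$. With $u_k=k(h,v)$, the integrand in (19) vanishes for every finite number of hypotheses. In particular $B_2=G$ almost everywhere. As this holds for each coordinate, $Z=m$.

Conversely, $Z=m$ implies $C_2=m$, and the same argument then gives $C_M=m$ for every finite $M$. ∎

## Appendix D. Proof of Theorem 3(c)

Let $f$ be uniform on $K$, which has centroid zero. Its vertical slices are $K_s=[-U(-s),U(s)]$. Only thresholds with $G(h)>0$ need to be considered. Put $r=h/2$ and $v=U(r)-U(-r)$. We show that

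$$U(a+lh)-lv\le U(a) \tag{23}$$

whenever $|a|\le r$, $l\in\mathbb Z$, and $a+lh$ lies in the domain of $U$.

Applied to $(a,l)$ and $(-a,-l)$, inequality (23) gives $K_{a+lh}-lv\subset K_a$. With $u=(h,v)$, this means

$$f(\varphi+lu)\le f(\varphi)\qquad\text{for }|s|\le h/2,\ l\in\mathbb Z. \tag{24}$$

By (20), it follows that $B_\infty(h)=G(h)$.

*The first coordinate.* Here $U'=1-\mathbf 1_{[0,2]}$ and $v=h-\min\{r,2\}$. Put $b=a+lh$, and let $z$ be the length of the part of $[0,2]$ between $a$ and $b$.

For $l<0$, (23) reads $z\le|l|\min\{r,2\}$, which holds because $a\le r$. For $l>0$, it reads $z\ge l\min\{r,2\}$. There are three cases.

- If $b\le2$, then $b\ge|a|$ gives $z=b-a^+\ge(b-a)/2=lr$.
- If $b>2$ and $a\ge0$, then $a\le b/3\le1$, so $z=2-a\ge(b-a)/2=lr$.
- If $b>2$ and $a<0$, then $z=2$, which suffices for $l=1$. For $l\ge2$, the inequality $(2l-1)r\le b\le3$ gives $lr\le2$.

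*The second coordinate.* The horizontal slices are $[-W(-y),W(y)]$ for $|y|\le6$, where

$$W(y)=\max\{s\in[-3,3]:-U(-s)\le y\}.$$

The function $W$ is nondecreasing and equals $3$ on $[-2,6]$. We verify (23) for $W$, with $v=3-W(-r)\ge0$.

- If $l>0$, then $W(a+lh)-W(a)\le3-W(-r)\le lv$.
- If $l<0$ and $r\le2$, then $v=0$ and monotonicity suffices.
- If $l<0$ and $r>2$, then $a+lh\ge-6$ forces $l=-1$ and $a>-2$. Hence $W(a-h)+v\le W(-r)+v=3=W(a)$.

Thus $C_\infty=m$.

*Convergence as $M\to\infty$.* For either coordinate, use $u_k=ku$ in (19). By (24), the integrand vanishes unless $s>h/2$ or $s+(M-1)h<-h/2$. On these two regions, bound it by the sum of the terms with $k\ne\kappa(s)$. This gives

$$(M-1)\big(G(h)-B_M(h)\big)\le\sum_{k\ge1}G\big((2k+1)h\big).$$

Applying $\mathcal I$ and summing over the coordinates,

$$m-C_M\le\frac m{M-1}\sum_{k\ge1}\frac1{(2k+1)^2}\le\frac m{4(M-1)}.$$

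*No finite $M$ is exact.* Suppose that $C_M=m$ for a finite $M$. Step 4 of Appendix C, for the first coordinate and $h=1$, supplies a number $v$ with $R_+(v)=0$. Since $U$ is continuous,

$$K_{s+1}-v\subset K_s\qquad\text{for all }-\tfrac12\le s\le2 .$$

The slices $K_{1/2}$ and $K_{-1/2}$ have equal length, so $v=U(\frac12)-U(-\frac12)=\frac12$. At $s=2$, the inclusion requires $U(3)-\frac12\le U(2)$, that is, $\frac{11}2\le5$. This contradiction completes the proof. ∎
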